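# Inelastic shocks and the continuous limit of FISTA: a sharp angle condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the limits of the FISTA algorithm, as its step tends to zero, for convex minimization over a closed convex set $K\subset\mathbb R^d$ with nonempty interior. These limits solve $\ddot x+\frac bt\dot x+\partial F(x)\ni0$, and we ask what they do when they strike the boundary of $K$. For a polyhedron in dimension $d\ge3$ we prove that four properties are equivalent: no dihedral angle is obtuse; all limits obey Moreau's inelastic law; the outgoing velocity is a function of the position and the incoming velocity; the inelastic problem always has a global solution. The main step is a nonexistence theorem: in every obtuse planar wedge there is a $C^\infty$ time-dependent force for which the inelastic problem has no local solution. A version of the angle condition remains sufficient for convex sets with no boundary regularity. Finally, on every polyhedron each shock of a limit dissipates energy. For a strongly convex $C^3$ objective the values then converge at the rate $O(t^{-b})$, whereas energy-conserving solutions can be as slow as $t^{-2b/3}$.

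**Keywords:** Convex optimization, FISTA algorithm, differential inclusion, inelastic shocks, nonexistence, asymptotic behavior

## 1 Introduction

We consider the second order differential inclusion

$$\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))\ni0,\qquad x(0)=x_0,\quad\dot x(0)=0,\tag{DI}$$

where $F=f+\psi+I_K$ and $I_K$ is the indicator function of $K$. Our standing assumptions are:

**H1.** $K\subset\mathbb R^d$ is closed and convex with nonempty interior, $x_0\in K$ and $b>0$.

**H2.** $f,\psi:\mathbb R^d\to\mathbb R$ are convex and $\nabla f$ is $L$-Lipschitz.

**H3.** $F$ is coercive.

The FISTA algorithm [7], with step $h^2\le1/L$ and $x_{-1}=x_0$, reads

$$y_n=x_n+\frac n{n+b}(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{Prox}_{h^2(\psi+I_K)}\big(y_n-h^2\nabla f(y_n)\big).$$

Let $x^h$ be the piecewise affine function with $x^h(nh)=x_n$. A *FISTA limit* is a locally uniform limit of $x^h$ along some sequence $h\to0$.

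For smooth unconstrained problems, Su, Boyd and Candès [23] identified the limiting differential equation, whose asymptotics were developed in [3, 4, 5]. Apidopoulos, Aujol and Dossal [1] studied (DI) as a model of the nonsmooth algorithm. They used the energy-conserving shock solutions of Schatzman [22] and Paoli [17] (see also [2, 13]). For $b<3$ they proved the rate $O(t^{-2b/3})$ and showed that it is optimal for the inclusion.

The inclusion does not determine the velocity after a shock, so a model of FISTA also needs an impact law. The classical alternative to energy conservation is Moreau's inelastic law [15], which projects the incoming velocity on the tangent cone:

$$\dot x^+(t)=P_{T_K(x(t))}\big(\dot x^-(t)\big).\tag{M}$$

Existence of solutions obeying (M) was proved for one smooth constraint by Monteiro Marques [14] and by Paoli and Schatzman [20], and for analytic data by Ballard [6]. Paoli [18] treated finitely many smooth constraints meeting at right or acute angles. She used the scheme of [20], which for inelastic shocks is projected FISTA up to the treatment of the force and the friction. At an obtuse corner, continuous dependence on the data is known to fail [19]. This does not by itself rule out existence, and existence results with the inelastic law and no angle condition have been stated [8, 9].

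Our contributions are as follows.

1. **The angle condition is necessary for existence.** In every obtuse planar wedge, the inelastic problem has no local solution for a suitable $C^\infty$ force (Theorem 5.2). Hence no existence statement for (M) can cover obtuse corners and all smooth forces.
2. **It decides whether FISTA has an impact law.** On a polyhedron with $d\ge3$, the shocks of FISTA limits follow a single-valued law if and only if no dihedral angle is obtuse, and the law is then (M) (Theorem 5.1). Boxes and the simplex $\{x\ge0,\ \sum x_i\le1\}$ satisfy the condition. The $\ell^1$ ball does not.
3. **Sufficiency needs no regularity.** FISTA limits obey (M) on every convex set without obtuse corners (Theorem 3.2). For finitely many smooth constraints and $\psi=0$ this is essentially [18].
4. **The shocks change the rate.** On every polyhedron each shock dissipates energy (Theorem 3.3), so a limit with a shock is never a solution in the sense of [1]. If $\psi=0$ and $f$ is strongly convex and $C^3$, the limits have the rate $O(t^{-b})$ (Theorem 4.1), which energy-conserving solutions need not have.

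**Remark 1.** Our statements concern all limits along subsequences. We do not claim that the limit is unique.

Section 2 fixes the notions of solution. Section 3 constructs FISTA limits and studies their shocks. Section 4 treats their asymptotic behavior, and Section 5 proves the optimality of the angle condition.

## 2 Preliminary material

### 2.1 Basic notions

We write $T_K(x)$ and $N_K(x)$ for the tangent and normal cones, $P_C$ for the projection on $C$, and $Z^\pm$ for the one-sided limits of a function of bounded variation. Such functions satisfy [16]

$$d|Z|^2=\langle Z^++Z^-,dZ\rangle\le2\langle Z^+,dZ\rangle.\tag{2.1}$$

**Definition 2.1.** Let $a$ be locally integrable on $(0,T)$. A locally Lipschitz function $x:[0,T)\to K$ *solves* $\ddot x+N_K(x)\ni a$ if $\dot x$ has locally bounded variation and the measure $\mu=a\,dt-\ddot x$ on $(0,T)$ has the form $\nu|\mu|$, with $\nu(t)\in N_K(x(t))$. A *shock* is a time at which $\dot x^+\ne\dot x^-$. The solution is *inelastic* if (M) holds for all $t\in(0,T)$.

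A solution of (DI) is a solution with $x(0)=x_0$, $\dot x^+(0)=0$ and $a=-\frac bt\dot x-\nabla f(x)-\zeta$, where $\zeta(t)\in\partial\psi(x(t))$ a.e.

At every time, $\dot x^+$ and $-\dot x^-$ belong to $T_K(x)$, and $\dot x^--\dot x^+$ belongs to $N_K(x)$. These cones are mutually polar, so

$$\text{(M)}\iff\langle\dot x^--\dot x^+,\dot x^+\rangle\ge0,\tag{2.2}$$

and equality then holds. Polarity also gives $\langle\nu,\dot x^\pm\rangle=0$ away from shocks. Thus an inelastic solution satisfies

$$\langle\nu,\dot x^+\rangle=0\qquad|\mu|\text{-a.e.}\tag{2.3}$$

For a solution of (DI), set $W=F(x)-\min F$ and $\mathcal E=W+\frac12|\dot x^+|^2$. By (2.1) and the chain rule for convex functions [10, Lemme 3.3],

$$d\mathcal E=-\frac bt|\dot x|^2dt-\mathcal D,\tag{2.4}$$

where

$$\mathcal D=\langle a,\dot x\rangle dt-\tfrac12d|\dot x|^2=\sum_t\tfrac12\big(|\dot x^-(t)|^2-|\dot x^+(t)|^2\big)\delta_t.$$

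The energy conservation required in [1] is the condition $\mathcal D=0$.

**Lemma 2.1.** *Let $Q$ be a closed convex cone and $y$ an inelastic solution of $\ddot y+N_Q(y)\ni a$. Let $G$ be of class $C^2$, with $\dot G\in Q$ on $[s,t]$. Then*

$$|\dot y^+(t)-\dot G(t)|\le|\dot y^+(s)-\dot G(s)|+\int_s^t|a-\ddot G|.$$

*Proof.* Put $Z=\dot y-\dot G$. Normal vectors to $Q$ lie in its polar cone, so (2.3) gives $\langle Z^+,\nu\rangle\ge0$. By (2.1), $d|Z|^2\le2|Z||a-\ddot G|\,dt$, and Gronwall's lemma concludes. ∎

### 2.2 Non-obtuse sets

A boundary point of $K$ is *smooth* if it has a unique outer unit normal. Let $\mathcal R(x)$ be the set of limits of these normals along smooth points tending to $x$. The map $\mathcal R$ has closed graph, and $\mathcal R(x)$ generates the convex cone $N_K(x)$ (Lemma A.1).

**Definition 2.2.** The set $K$ is *non-obtuse* if $\langle\nu,\nu'\rangle\le0$ for every $x\in K$ and all distinct $\nu,\nu'\in\mathcal R(x)$.

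Convex sets with $C^1$ boundary and their products are non-obtuse. A polyhedron is non-obtuse exactly when all its dihedral angles are at most $\pi/2$ (Lemma A.2).

For a polyhedron we denote by $\nu_1,\dots,\nu_k$ the outer unit normals of the facets. For a set of indices $I$, we write $L_I=\operatorname{span}\{\nu_i:i\in I\}$ and $P_I=P_{L_I}$.

## 3 Existence of a solution and impact law

### 3.1 FISTA limits

**Theorem 3.1.** *Under H1–H3, every sequence $h\to0$ has a subsequence along which $x^h$ converges locally uniformly. Every FISTA limit solves (DI) on $[0,\infty)$ and satisfies $\mathcal D\ge0$.*

*Proof.* Put $v_n=(x_n-x_{n-1})/h$. The algorithm can be written

$$v_{n+1}=v_n+ha_n-r_n,\qquad a_n=-\frac{b\,v_n}{(n+b)h}-\nabla f(y_n)-\zeta_n,\tag{3.1}$$

with $r_n\in N_K(x_{n+1})$ and $\zeta_n\in\partial\psi(x_{n+1})$.

The descent inequality [7, Lemma 2.3] gives

$$F(x_{n+1})+\tfrac12|v_{n+1}|^2\le F(x_n)+\tfrac1{2h^2}|y_n-x_n|^2\le F(x_n)+\tfrac12|v_n|^2.$$

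By H3, $x_n$ and $v_n$ are bounded uniformly in $n$ and $h$. Hence $|\nabla f(y_n)+\zeta_n|\le M_0$ for some $M_0>0$. Since $x_n\in K$,

$$\langle\nu,v_{n+1}\rangle\ge0\quad\text{for all }\nu\in N_K(x_{n+1}),\tag{3.2}$$

and therefore

$$|v_{n+1}|^2+|r_n|^2\le|v_n+ha_n|^2.\tag{3.3}$$

In particular $|v_{n+1}|\le|v_n|+hM_0$. Thus $|v_n|\le M_0nh$ and $|a_n|\le M:=(b+1)M_0$.

Fix a ball $B(z,\rho_0)\subset K$. Every unit vector $\nu\in N_K(x)$ satisfies $\langle\nu,x-z\rangle\ge\rho_0$. Moreover

$$\langle r_n,x_{n+1}-z\rangle=\langle v_n,x_n-z\rangle-\langle v_{n+1},x_{n+1}-z\rangle+O(h).$$

Summation gives

$$\rho_0\sum_{nh\le T}|r_n|\le\sum_{nh\le T}\langle r_n,x_{n+1}-z\rangle\le C_T.\tag{3.4}$$

By the theorems of Ascoli and Helly, along a subsequence $x^h\to x$ locally uniformly, and $v_{\lfloor t/h\rfloor}\to\dot x^+(t)=\dot x^-(t)$ outside a countable set. We call the remaining times *regular*. The bound $|\dot x|\le M_0t$ gives the initial velocity.

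We may also assume that $\zeta_{\lfloor t/h\rfloor}$ and $\mu^h=\sum r_n\delta_{(n+1)h}$ converge weakly-$*$, to $\zeta$ and $\mu$. Passing to the limit in the integrated subgradient inequality gives $\zeta\in\partial\psi(x)$ a.e. For $z'\in K$ and compactly supported continuous $\varphi\ge0$, the inequality $\int\varphi\langle z'-x^h,d\mu^h\rangle\le0$ also passes to the limit. Letting $z'$ range over a countable dense subset of $K$ shows that the density of $\mu$ lies in $N_K(x)$. So (3.1) yields (DI).

Finally, summing (3.3) between regular times $s<t$ gives

$$\limsup_{h\to0}\sum_{\lfloor s/h\rfloor\le n<\lfloor t/h\rfloor}|r_n|^2\le2\mathcal D([s,t]).\tag{3.5}$$

Hence $\mathcal D\ge0$. ∎

### 3.2 The case of a non-obtuse set

**Theorem 3.2.** *Under H1–H3, if $K$ is non-obtuse, then every FISTA limit is inelastic.*

*Proof.* Fix $t>0$ with $x(t)\in\partial K$. By Definition 2.2 the set $\mathcal R(x(t))$ is finite, say $\{\nu_1,\dots,\nu_l\}$. Let $0<\epsilon<1$.

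Take regular times $t'<t<t''$ with $t''-t'<\epsilon$, and put $m=\lfloor t'/h\rfloor$, $m'=\lfloor t''/h\rfloor$. If $t',t''$ are close enough to $t$ and $h$ is small, then for $m\le n<m'$ each element of $\mathcal R(x_{n+1})$ is within $\epsilon$ of some $\nu_i$. Decomposing $r_n$ by Lemma A.1 and grouping the terms, we get

$$r_n=\sum_i\lambda_{n,i}\nu_i+r_n',\qquad\lambda_{n,i}\ge0,\qquad|r_n'|\le\epsilon\sum_i\lambda_{n,i}.$$

We also have $\rho_0\sum_i\lambda_{n,i}\le\langle r_n,x_{n+1}-z\rangle$. By (3.4), the totals $\Lambda_i=\sum_n\lambda_{n,i}$ are bounded independently of $h$ and $\epsilon$. Thus

$$v_m-v_{m'}=\sum_i\Lambda_i\nu_i+O(\epsilon).$$

Suppose $\Lambda_i>0$, and let $n$ be the last index with $\lambda_{n,i}>0$. By (3.2), $\langle\nu_i,v_{n+1}\rangle\ge-C\epsilon$. Up to a total error $O(\epsilon)$, the later changes of velocity are nonnegative combinations of the vectors $-\nu_j$ with $j\ne i$. These do not decrease $\langle\nu_i,v\rangle$, because $K$ is non-obtuse. So $\langle\nu_i,v_{m'}\rangle\ge-C\epsilon$.

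It follows that $\langle v_m-v_{m'},v_{m'}\rangle\ge-C\epsilon$. Letting $h\to0$, then $t',t''\to t$, then $\epsilon\to0$, we obtain (2.2). ∎

### 3.3 The case of a polyhedron

The next estimate is related to the inequality of [12] for products of orthogonal projections.

**Theorem 3.3.** *Assume H1–H3 and let $K$ be a polyhedron. There is a constant $C_K$ such that every FISTA limit satisfies, for $0<s\le t$,*

$$|\dot x^+(t)-\dot x^-(s)|\le C_K\Big(\sqrt{2\mathcal D([s,t])}+M(t-s)\Big).\tag{3.6}$$

*In particular $|\dot x^+-\dot x^-|^2\le C_K^2(|\dot x^-|^2-|\dot x^+|^2)$, and $\mathcal D=0$ if and only if there is no shock.*

*Proof.* Choose $\kappa\ge1$ such that $|P_Iv|\le\kappa\max_{i\in I}|\langle\nu_i,v\rangle|$ for all $v$ and all nonempty $I$. Given $m<m'$, put

$$\eta=\max_{m\le n<m'}|r_n|+M(m'-m)h.$$

If $m\le n\le m'-2$ and constraint $i$ is active at $x_{n+1}$, then $\langle\nu_i,v_{n+1}\rangle\ge0\ge\langle\nu_i,v_{n+2}\rangle$. Hence

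$$|\langle\nu_i,v_n\rangle|\le2\eta.\tag{3.7}$$

There are $k$ facets. So for one of the values $\rho=(6\kappa)^j\eta$ with $0\le j\le k$, no number $|\langle\nu_i,v_m\rangle|$ lies in $(\rho,6\kappa\rho]$. Let $I=\{i:|\langle\nu_i,v_m\rangle|\le\rho\}$.

Suppose that $r_j\in L_I$ for $m\le j<n$. By (3.2), $|P_Iv_{j+1}|\le|P_Iv_j|+Mh$ for these $j$. The component of the velocity in $L_I^\perp$ changes by at most $\eta$ in total. Therefore

$$|v_n-v_m|\le2\kappa\rho+2\eta\le4\kappa\rho.$$

If $n\le m'-2$, then by (3.7) each constraint active at $x_{n+1}$ satisfies $|\langle\nu_i,v_m\rangle|\le6\kappa\rho$. It therefore belongs to $I$, and $r_n\in L_I$.

By induction, and adding the last step, $|v_{m'}-v_m|\le5\kappa(6\kappa)^k\eta$. With (3.5) this proves (3.6) at regular times. The general case follows by approximation from outside. ∎

## 4 Asymptotic behavior of the trajectory

**Theorem 4.1.** *Assume H1–H3. Let $K$ be a polyhedron, $\psi=0$, and $f$ strongly convex of class $C^3$. For every $b>0$, every FISTA limit satisfies*

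$$W(t)+|\dot x^+(t)|^2=O(t^{-b}).$$

Neither an angle condition nor strict complementarity is assumed. The exponent is attained by $f(x)=x^2/2$ on $\mathbb R$.

We place the minimizer at $0$ and set

$$g=\nabla f(0),\qquad\phi=\langle g,x\rangle,\qquad q=\langle x,\dot x^+\rangle.$$

Then $0\le\phi\le W$ and $|x|^2+|q|\le C\mathcal E$.

We first note that $\mathcal E\to0$. By (2.4), $\mathcal E$ is nonincreasing and $\int_1^\infty|\dot x|^2/t<\infty$. Convexity gives $dq\le(|\dot x|^2-\frac btq-W)dt$. Dividing by $t$ and integrating shows that $\int_1^\infty W/t<\infty$. Hence $\int_1^\infty\mathcal E/t<\infty$, which proves the claim.

Consequently $a(t)\to-g$, and for large $t$ only constraints active at $0$ can be touched. We discard the others. The next lemma says that the linear part $\phi$ of the gap is paid for by nearby shocks.

**Lemma 4.2.** *There is $C$ such that $\phi(t)\le C\,\mathcal D([t-1,t+1])$ for all large $t$.*

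*Proof.* Otherwise there are $t_j\to\infty$ with $\phi(t_j)>j\,\mathcal D([t_j-1,t_j+1])$. Put $\delta_j=\sqrt{\phi(t_j)}\to0$ and

$$X_j(\theta)=\delta_j^{-2}x(t_j+\delta_j\theta),\qquad|\theta|\le1/\delta_j.$$

By (3.6),

$$|X_j'(\theta)-X_j'(\theta')|\le C_K\big(\sqrt{2/j}+M|\theta-\theta'|\big).\tag{4.1}$$

Along a subsequence, $X_j'-X_j'(0)$ converges locally uniformly to a Lipschitz function $w$ on $\mathbb R$.

A nonnegative function whose derivative has oscillation at most $C$ on $[\theta-1,\theta+1]$ has its derivative at $\theta$ bounded by its value plus $C$. Applying this with (4.1), and extracting again, we obtain two facts.

- The functions $\langle g,X_j\rangle$ converge locally uniformly to a $C^1$ function $\Phi\ge0$, with $\Phi(0)=1$ and $\Phi''=\langle g,w'\rangle$.
- Each slack $-\langle\nu_i,X_j\rangle$ converges locally uniformly, either to $s_i\equiv+\infty$ or to a $C^1$ function $s_i\ge0$ with $s_i''=-\langle\nu_i,w'\rangle$.

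Let $I=I(\theta)=\{i:s_i(\theta)=0\}$. The other constraints are inactive near $\theta$ for large $j$, so $w'(\theta)+g\in L_I$ wherever $w'$ exists. Also $s_i''=0$ a.e. on $\{s_i=0\}$, so $w'(\theta)\perp L_I$ a.e. Hence

$$\Phi''=-|g-P_Ig|^2\quad\text{a.e.}$$

If $g\in L_I$, then $\Phi(\theta)$ is a linear combination of the $s_i(\theta)$ with $i\in I$, and so vanishes. There are finitely many sets $I$. Therefore $\Phi''\le-\kappa_0<0$ a.e. on $\{\Phi>0\}$.

The component of this set containing $0$ must then be bounded. Since $\Phi\ge0$, the derivative $\Phi'$ vanishes at both of its ends. This contradicts $\Phi''\le-\kappa_0$. ∎

*Proof of Theorem 4.1.* Set $\mathcal H=\mathcal E+\frac b{2t}q=(1+O(1/t))\mathcal E$. For large $t$ the reaction is orthogonal to $x$, and Taylor's formula gives

$$\langle\nabla f(x),x\rangle=2W-\phi+O(|x|^3).$$

Together with (2.4), this yields

$$d\mathcal H\le-\mathcal D+\Big(-\frac bt\mathcal H+\frac b{2t}\phi+\omega\mathcal H\Big)dt,\qquad\omega=C\Big(\frac1{t^2}+\frac{\sqrt{\mathcal E}}t\Big).\tag{4.2}$$

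Using only $\phi\le\mathcal E$, we get $d\mathcal H\le-\frac b{3t}\mathcal H\,dt$ for large $t$. So $\mathcal E=O(t^{-b/3})$ and $\omega$ is integrable at infinity.

Let $m(t)=t^b\exp(\int_t^\infty\omega)$, so that $m(t)\sim t^b$. We multiply (4.2) by $m$ and integrate over $(T_0,T]$. Lemma 4.2 and Fubini's theorem give

$$m(T)\mathcal H(T)\le m(T_0)\mathcal H(T_0)-\int_{(T_0,T]}m\,d\mathcal D+\frac C{T_0}\int_{[T_0-1,T+1]}m\,d\mathcal D,$$

with $C$ independent of $T$ and of the large number $T_0$.

Fix $T_0$ large. In the last term, the contribution of $(T_0,T]$ is absorbed by the negative term. The contribution of $(T,T+1]$ is at most $\frac12m(T)\mathcal H(T)$, since $\mathcal D((T,T+1])\le\mathcal E(T)$. The remainder does not depend on $T$. Thus $m\mathcal H$ is bounded. ∎

**Remark 2.** The theorem fails for energy-conserving solutions, by the method of [1, Section 5]. Take $K=\mathbb R_+$, $f(x)=x+x^2/2$, $x_0>0$, and the solution that reflects at $0$. Then $\mathcal E\to0$ as above, and $\mathcal E>0$ because $\dot{\mathcal E}\ge-\frac{2b}t\mathcal E$. The function $\mathcal H=\mathcal E+\frac{2b}{3t}x\dot x$ satisfies

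$$\dot{\mathcal H}=\Big(-\frac{2b}{3t}+O\big(t^{-2}+\mathcal E/t\big)\Big)\mathcal H.$$

So $\mathcal E$ decays polynomially, the error term is integrable, and $t^{2b/3}\mathcal E$ has a positive limit. At the top of every bounce, $W=\mathcal E$.

## 5 Optimality of the angle condition

**Theorem 5.1.** *Let $d\ge3$, let $b>0$, and let $K\subset\mathbb R^d$ be a polyhedron with nonempty interior. As $(f,\psi,x_0)$ ranges over all data satisfying H1–H3, the following are equivalent.*

1. *No dihedral angle of $K$ is obtuse.*
2. *Every FISTA limit is inelastic.*
3. *There is a map $\Gamma$, independent of the data, such that every FISTA limit satisfies $\dot x^+(t)=\Gamma(x(t),\dot x^-(t))$ for all $t>0$.*
4. *(DI) always has an inelastic solution on $[0,\infty)$.*

*If (1) fails, then (4) fails with $\psi=0$ and a strongly convex $f\in C^\infty$.*

The core of the proof is a planar construction, which also gives the following result.

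**Theorem 5.2.** *Let $Q\subset\mathbb R^2$ be a closed wedge with vertex $0$ and opening in $(\pi/2,\pi)$. There is $p\in C^\infty(\mathbb R;\mathbb R^2)$ such that*

$$\ddot y+N_Q(y)\ni p(t),\qquad y(0)=\dot y^+(0)=0,$$

*has no inelastic solution on any interval $[0,T)$ with $T>0$.*

By [6], such a force cannot be analytic.

### 5.1 The construction in a wedge

Write $Q=\mathbb R_+e_++\mathbb R_+e_-$, where $e_\pm=(\pm\cos\alpha,\sin\alpha)$ and $0<\alpha<\pi/4$. Put $e=(0,1)$ and

$$c=\cos2\alpha=-\langle e_+,e_-\rangle\in(0,1).$$

Then $P_Q(-e_\pm)=ce_\mp$. A particle falling vertically on the vertex stops. A particle falling slightly to the right slides down the right wall and climbs the left one.

As in the nonuniqueness examples of [6, 22], we use throws that accumulate at time $0$. They are tuned to a fictitious motion that hits the vertex exactly and still climbs the left wall. A true solution that once fails to land on the right will land on the right at all later throws. A solution that always lands on the right must equal the fictitious motion, which does not land on the right.

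In this subsection time is denoted by $\tau$ and derivatives by primes. Put $\tau_n=5^{-n}$ and $\varepsilon_n=2^{-n^2}$. *Stage $n$* is the union of

$$J_n=[0.8\tau_n,\,2.5\tau_n]\quad\text{and}\quad J_n^*=[2.5\tau_n,\,4\tau_n].$$

It begins when stage $n+1$ ends. Choose smooth functions $\beta$ and $\chi$ such that:

- $\beta=0$ on $(-\infty,1]$, $\beta''\ge0$ on $[1,1.3]$, $\beta>0$ on $(1,3)$, and $\beta(r)=3-r$ for $r\ge2$;
- $\chi=1$ on $(-\infty,1.3]$ and $\chi=0$ on $[2,\infty)$.

Define

$$G_n(\tau)=\varepsilon_n\tau_n\beta(\tau/\tau_n)e,\qquad\bar B_n(\tau)=\varepsilon_n(3\tau_n-\tau)e,$$

$$\bar A_n(\tau)=-c\langle\bar B_n(\tau),e_+\rangle e_-=c\,\varepsilon_n\sin\alpha\,(\tau-3\tau_n)e_-.$$

Fix $n_0\ge1$. On each stage $n\ge n_0$, the fictitious motion is

$$\bar Y(\tau)=\begin{cases}G_n(\tau)+\chi(\tau/\tau_n)\bar A_{n+1}(\tau),&0.8\tau_n\le\tau\le3\tau_n,\\ \bar A_n(\tau),&3\tau_n\le\tau\le4\tau_n.\end{cases}$$

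It is Lipschitz, and it equals $\bar B_n$ on $[2\tau_n,3\tau_n]$. Set $p=\bar Y''$ on each $J_n$ with $n\ge n_0$, and $p=0$ elsewhere. On stage $n$, the force is supported in $[\tau_n,2\tau_n]$ and satisfies

$$|p^{(j)}|\le C_j\varepsilon_n\tau_n^{-1-j}.\tag{5.1}$$

So $p$ is $C^\infty$ and flat at $0$.

We prove a perturbed form of Theorem 5.2. The theorem itself is the case $\hat p=p$, $\sigma=0$.

**Proposition 5.3.** *There are no $T>0$, continuous $\hat p:[0,T)\to\mathbb R^2$, scalar $\sigma\in C^2([0,T))$, and inelastic solution $Y$ of $Y''+N_Q(Y)\ni\hat p$ on $[0,T)$, such that $Y$ and $\sigma$ have zero initial position and velocity and, for some $C$ and all large $n$:*

**(a)** *$\hat p$ and $\sigma''$ vanish on $J_n^*$, and $\hat p\in\mathbb R_+e$ on $[0.8\tau_n,1.2\tau_n]$;*

**(b)** *on $J_n$,*

$$|\hat p-p|\le C\varepsilon_n\tau_n^{-2}|\sigma|,\qquad|\sigma''|\le C\varepsilon_n\tau_n^{-2}\big(|Y-\bar Y|+|\sigma|\big).$$

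*Proof.* Suppose that they exist. Throughout, $n$ is large and constants do not depend on $n$.

*Step 1: a priori bounds.* Since $\sigma=O(\tau^2)$, on $J_n$ we have $\hat p-p=O(\varepsilon_n)$ and $\hat p=O(\varepsilon_n/\tau_n)$. Lemma 2.1 with $G=0$ gives, on $[0,4\tau_n]$,

$$Y'=O(\varepsilon_n),\qquad|Y|+|\bar Y|=O(\varepsilon_n\tau_n).\tag{5.2}$$

Let $m_n=\sup_{[0,4\tau_n]}|\sigma''|$. Then (b) gives $m_n\le C(\varepsilon_n^2/\tau_n+\varepsilon_nm_n)$. Hence, on the same interval,

$$\sigma'=O(\varepsilon_n^2),\qquad\sigma=O(\varepsilon_n^2\tau_n).\tag{5.3}$$

*Step 2: the outcome of a stage.* We have $\int_{J_n}|\hat p-G_n''|=o(\varepsilon_n)$, and $G_n'\in Q$ on $[0.8\tau_n,1.2\tau_n]$. Lemma 2.1 and (5.2) at index $n+1$ give, on this interval,

$$Y'-G_n'=o(\varepsilon_n),\qquad Y-G_n=o(\varepsilon_n\tau_n).$$

On $[1.2\tau_n,2.5\tau_n]$, the distance from $G_n$ to $\partial Q$ is at least a fixed multiple of $\varepsilon_n\tau_n$. So $Y$ stays in the interior there, and the two estimates persist.

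Let $B_n$ be the affine function with the same value and slope as $Y$ at $2.5\tau_n$. Then $B_n'=-\varepsilon_n(e+o(1))$, and $B_n-\bar B_n=o(\varepsilon_n\tau_n)$ on stage $n$. There is a unique time $\tau_n^\circ=(3+o(1))\tau_n$ at which the second coordinate of $B_n$ vanishes. Write

$$B_n(\tau_n^\circ)=(\xi_n,0).$$

On $J_n^*$ there is no force, and $Y=B_n$ until the first contact. There are three cases.

- If $\xi_n=0$, the first contact is at the vertex. Since $\langle B_n',e_\pm\rangle<0$, the particle stops. It remains at rest by Lemma 2.1.
- If $\xi_n>0$, the first contact is on the open right wall. By (M) and Lemma 2.1 in a half-plane, $Y=\langle B_n,e_+\rangle e_+$ until it reaches the vertex. By (M) and Lemma 2.1 in $Q$, we then have $Y=-c\langle B_n,e_+\rangle e_-$.
- The case $\xi_n<0$ is symmetric.

All these shocks occur at times $(3+o(1))\tau_n$. So at the end of the stage, $Y$ equals the affine function

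$$A_n=\begin{cases}-c\langle B_n,e_+\rangle e_-&\text{if }\xi_n>0,\\0&\text{if }\xi_n=0,\\-c\langle B_n,e_-\rangle e_+&\text{if }\xi_n<0.\end{cases}\tag{5.4}$$

In each case $A_n'\in Q$, and $A_n$ vanishes at a time $(3+o(1))\tau_n$.

*Step 3: the recursion.* We now know that stage $n$ starts with velocity $A_{n+1}'\in Q$. By (a), the unconstrained motion from this state has velocity in $Q$ until $1.2\tau_n$. By Lemma 2.1 it coincides with $Y$ there. Together with Step 2, this shows that $Y''=\hat p$ on all of $J_n$.

Let $D_n=A_n-\bar A_n$, and let $\sigma_n$ be the affine function equal to $\sigma$ on $J_n^*$. For affine functions set

$$\|D\|_n=|D'|+|D(4\tau_n)|/\tau_n,$$

so that $\|D\|_n\le5\|D\|_{n+1}$. Put $z_n=\|D_n\|_n+\|\sigma_n\|_n$. By Step 1, $z_n=O(\varepsilon_n)$.

The pair $(Y-\bar Y,\sigma)$ is tangent to $(D_{n+1},\sigma_{n+1})$ at the left end of $J_n$, and to $(B_n-\bar B_n,\sigma_n)$ at the right end. By (b) and Gronwall's lemma, it is $O(\tau_nz_{n+1})$ on $J_n$. Integrating (b) then gives

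$$B_n-\bar B_n=D_{n+1}+R_n,\qquad\|R_n\|_n+\|\sigma_n-\sigma_{n+1}\|_n\le C\varepsilon_nz_{n+1}.\tag{5.5}$$

Since $\bar B_n$ is vertical, $\xi_n$ is the first coordinate of $(D_{n+1}+R_n)(\tau_n^\circ)$. By (5.4),

$$\xi_n>0\quad\Longrightarrow\quad D_n=-c\langle D_{n+1}+R_n,e_+\rangle e_-.\tag{5.6}$$

*Step 4: an invariant condition.* Let $\mathcal C=\mathbb R_+e_++\mathbb R_+(-e_-)$. For $v\in\mathcal C$, both $\langle v,e_+\rangle$ and the first coordinate of $v$ are at least $c|v|$. Put $\ell_n=\langle D_n',e_+\rangle$, and let $(\mathrm P_n)$ be the condition

$$D_n',\,D_n(4\tau_n)\in\mathcal C,\qquad\ell_n>0,\qquad\langle D_n(4\tau_n),e_+\rangle\le5\tau_n\ell_n,\qquad\|\sigma_n\|_n\le\sqrt{\varepsilon_n}\,\ell_n.$$

First, *$\xi_n\le0$ implies $(\mathrm P_n)$.* Indeed, in this case (5.4) gives

$$D_n(\tau)=c\,\varepsilon_n\sin\alpha\,(\tau-3\tau_n)(-e_-)+w(\tau-\tau^*)e_+,$$

with $w\ge0$ and $\tau^*=(3+o(1))\tau_n$. This proves the conditions on $D_n$ and shows that $\ell_n\ge c^2\varepsilon_n\sin\alpha$. The condition on $\sigma_n$ follows from (5.3).

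Second, *$(\mathrm P_{n+1})$ implies both $\xi_n>0$ and $(\mathrm P_n)$.* Write $\ell=\ell_{n+1}$. Then $z_{n+1}\le(6/c+1)\ell$, so $\|R_n\|_n=O(\varepsilon_n\ell)$. Since $\tau_n^\circ-4\tau_{n+1}\ge2\tau_n$, we obtain

$$\xi_n\ge(2c-o(1))\tau_n\ell>0.$$

Thus (5.6) applies. Moreover $\langle D_{n+1}(4\tau_n),e_+\rangle$ lies between $3.2\tau_n\ell$ and $4.2\tau_n\ell$. Hence $D_n'$ and $D_n(4\tau_n)$ are positive multiples of $-e_-$, and

$$\ell_n=(c^2+o(1))\ell,\qquad\langle D_n(4\tau_n),e_+\rangle\le(4.2+o(1))\tau_n\ell_n.$$

Finally, (5.5) gives

$$\|\sigma_n\|_n\le\big(5\sqrt{\varepsilon_{n+1}}+C\varepsilon_n\big)\ell\le\sqrt{\varepsilon_n}\,\ell_n.$$

*Step 5: the contradiction.* Let $N$ be such that the previous steps apply for $n\ge N$. If $\xi_m\le0$, Step 4 gives $\xi_n>0$ for $N\le n<m$. So $\xi_n\le0$ for at most one $n\ge N$, and $\xi_n>0$ for all large $n$.

By (5.5) and (5.6), we then have $z_n\le Cz_{n+1}$ for all large $n$. Therefore

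$$z_n\le C^{m-n}z_m=O\big(C^m2^{-m^2}\big)\longrightarrow0\quad\text{as }m\to\infty.$$

So $z_n=0$ for all large $n$. Now (5.5) gives $B_n=\bar B_n$, and hence $\xi_n=0$, a contradiction. ∎

### 5.2 Proof of Theorem 5.1

The implication (1)⇒(2) follows from Lemma A.2 and Theorem 3.2. The implication (2)⇒(3) is immediate, and (2)⇒(4) follows from Theorem 3.1.

For the two remaining implications, write $\mathcal Lx=\ddot x+\frac bt\dot x+x$. Let $u$ solve $\mathcal Lu=0$ with $u(0)=1$ and $\dot u(0)=0$. It is a multiple of $t^{(1-b)/2}$ times a Bessel function. It has a first positive zero $t_*$, and $\dot u<0$ on $(0,t_*]$.

**(4)⇒(1).** Suppose that $K$ has an obtuse dihedral angle. Place the origin in the relative interior of the corresponding face of codimension two. In suitable orthonormal coordinates $x=(s,y,z)$, the set $K$ coincides with $\mathbb R\times Q\times\mathbb R^{d-3}$ in an open ball $U$ centered at $0$. The coordinate $s$ will serve as a clock.

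Take $x_0=(s_0,0,0)\in U$ with $s_0>0$, and fix $t_1\in(0,t_*)$. Near $t_1$, introduce the new time

$$\tau(t)=\int_{t_1}^tr^{-b}u(r)^{-2}\,dr.$$

A direct computation gives

$$\mathcal L\big(uX(\tau)\big)=\gamma\,X''(\tau),\qquad\gamma=u\dot\tau^2>0.\tag{5.7}$$

We also regard $u$ and $\gamma$ as functions of $\tau$. Near $s_1=s_0u(t_1)$, define a smooth decreasing function $\vartheta$ by $\vartheta(s_0u(t))=\tau(t)$.

For $n_0$ large, define $\pi:\mathbb R\to\mathbb R^2$ and $V:\mathbb R\to\mathbb R$ by

$$\pi(s)=(\gamma p)(\vartheta(s)),\qquad V'(s)=\big\langle\pi'(s),(u\bar Y)(\vartheta(s))\big\rangle,\qquad V(s_1)=0,$$

where $\pi$ and $V'$ are extended by zero. The function $\bar Y$ is smooth near each interval $[\tau_n,2\tau_n]$, with $j$-th derivative $O(\varepsilon_n\tau_n^{1-j})$. By (5.1), $\pi$ and $V$ are therefore $C^\infty$. They vanish for $s\ge s_1$, and they tend to zero in every $C^j$ norm as $n_0\to\infty$.

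Take a smooth compactly supported $\varphi$ equal to $1$ on $U$, and set

$$f(x)=\tfrac12|x|^2+\varphi(x)\big(V(s)-\langle\pi(s),y\rangle\big),\qquad\psi=0.$$

For large $n_0$, this function is $C^\infty$ and strongly convex, with Lipschitz gradient.

Suppose that (DI) has an inelastic solution $x$ defined beyond $t_1$. As long as $x\in U$ and $s\ge s_1$, we have $\nabla f(x)=x$, and the reaction is orthogonal to $x_0$. By (2.1) and (2.3), the quantity

$$|x-ux_0|^2+|\dot x^+-\dot ux_0|^2$$

is then nonincreasing. Hence $x=ux_0$ on $[0,t_1]$. By (M) there is no shock at $t_1$.

For $t$ slightly larger than $t_1$, write $y=uY(\tau)$, $s=u\,(s_0+\sigma(\tau))$ and $\hat\tau=\vartheta(s)$. Both $Y$ and $\sigma$ have zero initial data. By (5.7),

$$Y''+N_Q(Y)\ni\hat p:=\frac{(\gamma p)(\hat\tau)}{\gamma(\tau)},\qquad\sigma''=\frac{\big\langle\pi'(s),\,(uY)(\tau)-(u\bar Y)(\hat\tau)\big\rangle}{\gamma(\tau)}.$$

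The solution $Y$ is inelastic. Indeed $\dot y^\pm=\dot uY+u\dot\tau\,Y'^\pm$, and the cone $T_Q(y)=T_Q(Y)$ contains the line $\mathbb RY$.

The function $\sigma$ is $C^2$, and $|\hat\tau-\tau|\le C|\sigma|=O(\tau^2)$. Condition (a) of Proposition 5.3 follows from this and the definition of $p$. On $[0.7\tau_n,2.6\tau_n]$ we have $|(\gamma p)'|\le C\varepsilon_n\tau_n^{-2}$. Since $u\bar Y$ is Lipschitz, condition (b) follows too. This contradicts Proposition 5.3, and it also proves the last assertion of the theorem.

**(3)⇒(2).** Take a point of $K$, which we place at $0$, and put $T=T_K(0)$ and $N=N_K(0)$. It suffices to show that $\Gamma(0,v)=P_Tv$ whenever $-v\in T$.

Take $\psi=0$, $f=\frac\lambda2|x|^2$ and $x_0=-\rho v$. Here $\rho>0$ is so small that the projections below can be computed on $T$. Choose $\lambda$ with $\rho\sqrt\lambda\,|\dot u(t_*)|=1$. Define $\theta_{-1}=\theta_0=-\rho$ and

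$$\theta_{n+1}=(1-\lambda h^2)\Big(\theta_n+\frac n{n+b}(\theta_n-\theta_{n-1})\Big).$$

This is unconstrained FISTA. By Theorem 3.1 and (3.1), its interpolants and their derivatives converge locally uniformly to $\theta(t)=-\rho u(\sqrt\lambda t)$ and $\dot\theta$. The function $\theta$ first crosses zero with slope $1$.

We have $x_n=\theta_nv$ until the first index $m$ with $\theta_m>0$, and then $x_m=\theta_mP_Tv$. Since $v=P_Tv+P_Nv$, the next point to be projected is $\theta_{m+1}P_Tv$ plus a nonnegative multiple of $P_Nv$. Its projection is $\theta_{m+1}P_Tv$. From then on, $x_n=\theta_nP_Tv$ as long as $\theta_n>0$.

Thus a FISTA limit reaches $0$ with velocity $v$ and leaves with velocity $P_Tv$. So $\Gamma(0,v)=P_Tv$. ∎

## A Appendix

**Lemma A.1.** *For $x\in\partial K$, every element of $N_K(x)$ is a finite nonnegative combination of elements of $\mathcal R(x)$.*

*Proof.* Assume $0\in\operatorname{int}K$, and let $j$ be the gauge of $K$. Then $N_K(x)=\mathbb R_+\partial j(x)$ and $0\notin\partial j(x)$. The subdifferential of a finite convex function is the convex hull of the limits of its gradients at nearby points [21, Theorem 25.6]. By homogeneity, each such gradient $\nabla j(x')$ is normal to $K$ at the smooth point $x'/j(x')$. ∎

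The next fact is classical and goes back to Coxeter [11].

**Lemma A.2.** *A polyhedron with nonempty interior is non-obtuse if and only if none of its dihedral angles is obtuse.*

*Proof.* Here $\mathcal R(x)$ consists of the normals of the facets containing $x$. This proves necessity.

Conversely, take an irredundant description $\langle\nu_i,x\rangle\le c_i$, and assume $\langle\nu_i,\nu_l\rangle\le0$ for adjacent facets. Let $j\ne i$ be nonadjacent to $i$. Within its hyperplane, facet $i$ is defined by the inequalities of the adjacent facets $l$. Farkas' lemma gives $\lambda_l\ge0$ and $\lambda\in\mathbb R$ with

$$\nu_j=\lambda\nu_i+\sum_l\lambda_l\nu_l,\qquad\lambda c_i+\sum_l\lambda_lc_l\le c_j.$$

If $\lambda\ge0$, constraint $j$ would be redundant. So $\lambda<0$, and $\langle\nu_i,\nu_j\rangle\le\lambda<0$. ∎
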